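# Scaling Laws by Data Selection: Exact Exponents for SGD with a Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether data selection can change the exponent of a scaling law when a constant fraction of the data is kept. We answer this for stochastic gradient descent (SGD) on noisy Gaussian linear regression, with eigenvalues $j^{-a}$ and signal $j^{-1-b}$ in coordinate $j$. Selecting by the loss of the current hypothesis, or by the loss of the optimal one, leaves the exponent at $\min\{b/a,\,b/(b+1)\}$. Selecting the better of two examples by the difference of these losses gives $\min\{b/a,\,3-1/a\}$. No other use of the two losses does better, even with polynomially many candidates and adaptive step sizes. We then let the teacher inspect the features, and show that the optimal exponent with stable step sizes becomes $\min\{b,2a\}/\max\{1,a-b/2\}$. This is strictly larger than what SGD can achieve on noiseless labels.

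## 1 Introduction

A tutor who chooses exercises has two things to go by: how hard an exercise is, and how badly the pupil currently does on it. Weinshall, Cohen and Amir (2018) formalized this distinction for curriculum learning (Bengio et al., 2009). They measured the difficulty of an example by its loss under the optimal hypothesis. In linear regression, they found that one SGD step gains from low difficulty and, under suitable conditions at fixed difficulty, from high current loss. Their analysis rests on a geometric fact: the two residuals together determine the projection of the example on the line from the current hypothesis to the optimal one. They also proposed that a pre-trained teacher should transfer nothing to the student but a ranking of examples.

We apply these ideas to scaling laws. Excess risk often decays as $T^{-\alpha}$ with the number of training steps, and the question is whether selection can increase $\alpha$. Sorscher et al. (2022) showed in a perceptron model that pruning beats the power law when the retained fraction tends to zero. At a fixed fraction their exponent does not change. Later work establishes limits of score-based pruning (Ayed & Hayou, 2023), or computes asymptotic risks and leading constants (Kolossov et al., 2024; Borodow, 2026).

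In practice one often keeps a fixed fraction of each batch, ranked by *reducible loss*: the current loss minus the loss of a reference model (Mindermann et al., 2022). This has been interpreted as implicit distillation (Udandarao et al., 2025). Wei et al. (2025) observed better scaling with a reference model, but their theory improves the variance factor in a generalization bound. To our knowledge, it was open whether selection at a fixed ratio provably changes the exponent, and how far it can go.

We settle this in the power-law regression model that underlies much of scaling law theory (Caponnetto & De Vito, 2007; Lin et al., 2024; Paquette et al., 2024). Each step selects one of $k\ge2$ fresh candidates, with $k$ fixed. The optimal exponents are:

| What the rule sees of the candidates | Optimal exponent | At $a=b=2$ |
|---|---|---|
| nothing, or one of the two losses | $\alpha_1=\min\{b/a,\ b/(b+1)\}$ | $2/3$ |
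| both losses | $\alpha_2=\min\{b/a,\ 3-1/a\}$ | $1$ |
| everything | $\alpha_3=\min\{b,2a\}/\max\{1,\ a-b/2\}$ | $2$ |

In Section 2 we prove the first two rows. The exponent $\alpha_1$ is the known rate of tuned SGD without selection (Dieuleveut & Bach, 2016; Wang et al., 2026). We show that the reducible loss attains $\alpha_2$, which exceeds $\alpha_1$ exactly when $a<b+1$. For comparison, constant-step SGD on noiseless labels has exponent $\min\{b/a,2-1/a\}$ (Berthier et al., 2020; Paquette et al., 2024).

In Section 3 we prove the last row. The closest earlier work here is iterative machine teaching (Liu et al., 2017), where a teacher who can synthesize or rescale examples obtains exponential convergence in finite dimension. Our teacher only chooses between two noisy examples, and the dimension is infinite. A corollary shows that when $a>b+1$ the exponent can be improved with no pre-trained teacher at all.

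## 2 Theoretical analysis

Section 2.1 sets up the model. Section 2.2 determines what selection by loss values can achieve.

### 2.1 Notations and definitions

Fix $a>1$ and $b>0$. Let $\lambda_j=j^{-a}$ and $H=\mathrm{diag}(\lambda_j)$. An example is
$$x=H^{1/2}z,\qquad y=\langle\bar w,x\rangle+\varepsilon,\qquad\text{where }\lambda_j\bar w_j^2=j^{-1-b},$$
and $\varepsilon,z_1,z_2,\dots$ are independent standard normal variables. A hypothesis is a sequence $w$ with $\sum_j\lambda_jw_j^2<\infty$. Its excess risk is $R(w)=\sum_j\lambda_j(w_j-\bar w_j)^2$.

**Definition 1 (Residuals).** Given a current hypothesis $w_t$ and a teacher $\tilde w$, the residuals of an example are $\Upsilon=y-\langle w_t,x\rangle$ and $\Psi=y-\langle\tilde w,x\rangle$. Its current loss is $\Upsilon^2$ and its difficulty is $\Psi^2$. The teacher is *ideal* if $\tilde w=\bar w$.

**Definition 2 (SGD with selection).** Start at $w_0=0$. In each round $t<T$, draw $k$ fresh examples, select one, and set
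$$w_{t+1}=w_t+c_tx_t,\qquad c_t=\eta_t\Upsilon_t .\tag{1}$$
The schedule $\eta_t\ge0$ is deterministic and may depend on $T$. The selection may use the whole past, the teacher and private randomness. Of the current candidates, a *two-loss rule* sees only the $2k$ residuals. A *one-loss rule* sees only the values of $\Upsilon$ or only the values of $\Psi$. An *unrestricted rule* sees everything.

A schedule is *stable* if $\eta_t\le\eta_*=\mathbb E[\min_{i\le k}z_i^2]/(6k\operatorname{tr}H)$. The table refers to stable schedules and the ideal teacher.

Write $f_t=H^{1/2}(\bar w-w_t)$ and, coordinatewise, $\theta_t=H^{-1}f_t$. Then $R_t:=R(w_t)=\|f_t\|^2$, and
$$\Upsilon=\langle f_t,z\rangle+\varepsilon,\qquad f_{t+1}=f_t-c_tHz_t,\qquad\theta_{t+1}=\theta_t-c_tz_t .\tag{2}$$
Almost surely $f_t\ne0$, since $\theta_0$ is not in the span of the finitely many $z$'s drawn. A hat denotes normalization to unit length. A subscript $B$ denotes restriction to a set of coordinates. $\mathbb E_t$ is expectation given the past before round $t$.

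Constants in $C$ and $\lesssim$ depend only on $a$, $b$ and any subscript. $\tilde O$ also hides powers of $\log T$, and upper bounds assume that $T$ is large. We prove upper bounds for $\mathbb ER_T$ and lower bounds for the smaller quantity $(\mathbb E\sqrt{R_T})^2$.

Put $\beta=2-1/a>1$. Splitting the sums at $j=(1+s)^{1/a}$ gives, for $s\ge0$,
$$\sum_jj^{-1-b}e^{-\lambda_js}\lesssim(1+s)^{-b/a},\qquad\sum_j\lambda_j^2e^{-\lambda_js}\lesssim(1+s)^{-\beta}.\tag{3}$$

The geometric fact of Weinshall et al. takes the following form.

**Lemma 1.** *Let the teacher be ideal. Then $\zeta:=\langle\hat f_t,z\rangle=(\Upsilon-\Psi)/\|f_t\|$. Under a two-loss rule, conditionally on the past and the $2k$ residuals, for every finite $B$,*
$$\theta_{t+1,B}=\Big(I-\frac{c_t\zeta_t}{\|f_t\|}H\Big)\theta_{t,B}-c_tZ,\qquad Z\sim N\big(0,\,I-\hat f_{t,B}\hat f_{t,B}^{\top}\big).$$

*Proof.* Since $\Psi=\varepsilon$, the formula for $\zeta$ follows from (2). For each candidate, $z-\zeta\hat f_t$ is independent of all the residuals, so selection does not change its law. Finally, $\hat f_t=H\theta_t/\|f_t\|$. ∎

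Thus two losses give control over one direction of the example and over no other.

### 2.2 Selection by loss values

#### The exponent increases when both losses are used

Here $k=2$, and we select the candidate with the larger reducible loss $S=\Upsilon^2-\Psi^2$. We show that this attains $\alpha_2$, and that the teacher need only be as accurate as the student is meant to become.

Let $d=H^{1/2}(\bar w-\tilde w)$, so that $\|d\|^2=R(\tilde w)$. Let $u_t=f_t-d$ be the error relative to the teacher, and put $g_t=\mathbb E_t[\Upsilon_tz_t]$. Then $\mathbb E_tu_{t+1}=u_t-\eta_tHg_t$. Without selection $g_t=f_t$, which vanishes near the optimum. With selection it does not.

**Lemma 2.** *If $0<\|u_t\|^2\le A$ and $\|d\|\le1$, then $g_t=\mu\hat u_t+\nu d$, where $|\nu|\le C_A$ and $\mu\ge\frac12-C_A\|d\|$.*

*Proof.* Drop the index $t$. For a candidate let $\zeta=\langle\hat u,z\rangle$, so that $\Upsilon=\Psi+\|u\|\zeta$ and
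$$S=\|u\|^2\zeta^2+2\|u\|\zeta\Psi\le2\|u\|\zeta\Upsilon .$$
We have $\mathbb ES=\|u\|^2+2\langle u,d\rangle\ge-2\|u\|\|d\|$. Given the features of both candidates, $S_1-S_2$ is a constant plus the symmetric variable $2\|u\|(\zeta_1\varepsilon_1-\zeta_2\varepsilon_2)$. Hence
$$\mathbb E|S_1-S_2|\ge2\|u\|\,\mathbb E|\zeta_1\varepsilon_1-\zeta_2\varepsilon_2|=2\|u\| .$$
Since $\mathbb E\max(S_1,S_2)=\mathbb ES+\frac12\mathbb E|S_1-S_2|$, the selected example satisfies $\mathbb E[\Upsilon\zeta]\ge\frac12-\|d\|$.

Put $d_\perp=d-\langle d,\hat u\rangle\hat u$ and $\xi=\langle d_\perp,z\rangle+\varepsilon$. Both residuals are functions of the independent Gaussians $\zeta$ and $\xi$, and
$$\mathbb E[z\mid\zeta,\xi]=\zeta\hat u+\frac{\xi\,d_\perp}{1+\|d_\perp\|^2}.$$
Therefore $g=\mathbb E[\Upsilon\zeta]\hat u+\nu d_\perp$, where $\nu=\mathbb E[\Upsilon\xi]/(1+\|d_\perp\|^2)$ for the selected example. Bounding $|\Upsilon\xi|$ by its sum over the two candidates gives $|\nu|\le C_A$. Take $\mu=\mathbb E[\Upsilon\zeta]-\nu\langle d,\hat u\rangle$. ∎

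The next lemma turns drift bounds into risk bounds. It will be used again in Section 3.

**Lemma 3.** *Consider any rule with $k=2$ and $\eta_t\le\log^{-2}T$. Let $\|d\|\le1$, and let $\tau$ be a stopping time with $\|u_t\|^2\le A$ for $t<\tau$. Put $p=8(a+2)\log T$ and $M_j(t)=\|u_{t,j}\mathbf 1_{\tau\ge t}\|_{L^p}^2$.*

*(i) If $-2\eta_t\lambda_ju_{t,j}g_{t,j}\le-\rho u_{t,j}^2+\sigma$ on $\{t<\tau\}$, for numbers $\rho\in[0,1]$ and $\sigma\ge0$, then*
$$M_j(t+1)\le(1-\rho)M_j(t)+\sigma+C_Ap^3\eta_t^2\lambda_j^2 .$$

*(ii) If $q_j\ge0$, $Q>0$ and $\sum_jq_jM_j(t)\le Q/3$, then $\mathbb P\big(\tau\ge t,\ \sum_jq_ju_{t,j}^2>Q\big)\le T^{-4a-8}$.*

*(iii) For any teacher, an event of probability $O(T^{-4a-7})$ contributes $O(T^{-2a})$ to $\mathbb ER_T$.*

*Proof.* (i) Write $u_{t+1,j}=U+V$ with $U=u_{t,j}-\eta_t\lambda_jg_{t,j}$ and $\mathbb E_tV=0$. On $\{t<\tau\}$, $|\Upsilon_tz_{t,j}|$ is at most a sum of two absolute products of Gaussians of bounded variance. So $|g_{t,j}|\le C_A$, and the conditional $L^p$ norm of $V$ is at most $C_Ap\,\eta_t\lambda_j$. Also
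$$U^2\le(1-\rho)u_{t,j}^2+\sigma+C_A\eta_t^2\lambda_j^2 .$$
Multiply $U$ and $V$ by $\mathbf 1_{\tau>t}$ and apply the inequality of Rio (2009): if $p\ge2$ and $\mathbb E[V\mid U]=0$, then $\|U+V\|_{L^p}^2\le\|U\|_{L^p}^2+(p-1)\|V\|_{L^p}^2$.

(ii) The triangle inequality in $L^{p/2}$ and Markov's inequality give the bound $3^{-p/2}$.

(iii) By (1), $\|w_{t+1}\|\le L_t\|w_t\|+\eta_t|y_t|\|x_t\|$, where $L_t$ is the maximum of $1$ and the two candidates' values of $\eta_t\|x\|^2$. The variable $L_t$ is independent of the past. Since $\|x\|^2$ has an exponential tail, $\|L_t\|_{L^4}\le1+1/T$. Thus $\|w_T\|$ has $L^4$ norm $O(T)$, and $R_T\le2R_0+2\|w_T\|^2$ has $L^2$ norm $O(T^2)$. Apply Cauchy–Schwarz. ∎

**Theorem 1.** *Suppose $R(\tilde w)\le T^{-\alpha_2}$. There is a stable geometric schedule for which selecting the larger reducible loss out of two gives $\mathbb ER_T=\tilde O(T^{-\alpha_2})$.*

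*Proof.* Write $\alpha=\alpha_2$. Note that $\alpha\le1+\beta<2a$. With a constant $A$ to be chosen, set
$$\Theta=\frac T{\log^5T},\qquad s_t=\Theta^{t/T},\qquad h_t=s_{t+1}-s_t,\qquad\eta_t=4h_t\sqrt{As_t^{-\alpha}} .$$
Then $h_t\le\bar hs_t/\Theta\le\bar h$, where $\bar h=2\log^{-4}T$. In particular $\eta_t\le\log^{-2}T$. Let $\tau$ be the first $t$ with $\|u_t\|^2>As_t^{-\alpha}$.

For $t<\tau$ and $u_t\ne0$, Lemma 2 gives $\mu\ge1/4$, so $\eta_t\mu/\|u_t\|\ge h_t$. Hence
$$-2\eta_t\lambda_ju_{t,j}g_{t,j}\le-2h_t\lambda_ju_{t,j}^2+2\eta_t\lambda_j|\nu u_{t,j}d_j|\le-h_t\lambda_ju_{t,j}^2+C_Ah_t\lambda_jd_j^2 .$$
The resulting bound is trivial when $u_t=0$. Iterate Lemma 3(i), use $u_{0,j}^2\le2j^{-1-b}+2d_j^2$, and sum over $j$ with (3):
$$\sum_jM_j(t)\le C_0s_t^{-b/a}+C_A\|d\|^2+C_Ap^3\sum_{i<t}h_i^2s_i^{-\alpha}(1+s_t-s_{i+1})^{-\beta}.$$
Here $C_0$ does not depend on $A$.

Since $\alpha\le1+\beta$, for $i<t$ we have
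$$h_is_i^{-\alpha}\le\bar hs_i^{1-\alpha}/s_t\le\bar hs_t^{\beta-\alpha}s_i^{-\beta}.$$
As $h_i\le1$ and $\beta>1$, the sum over $i$ is therefore at most
$$C\bar hs_t^{\beta-\alpha}\int_1^{s_t}s^{-\beta}(1+s_t-s)^{-\beta}\,ds\lesssim\bar hs_t^{-\alpha}.$$
Both $p^3\bar h$ and $\|d\|^2\Theta^\alpha$ tend to zero. Thus $\sum_jM_j(t)\le(C_0+1)s_t^{-\alpha}$ for all $t\le T$.

Take $A=3(C_0+1)$. Lemma 3(ii) gives $\mathbb P(\tau=t)\le T^{-4a-8}$, so by (iii) the event $\tau\le T$ is negligible. On its complement, $R_T\le2A\Theta^{-\alpha}+2\|d\|^2$. ∎

#### No use of the two losses does better

The next theorem allows large pools, and it lets the rule choose the coefficient $c_t$ as well. The main obstacle is that occasional long steps might accelerate the slow coordinates. We rule this out by tracking the logarithm of the error on each dyadic block of coordinates. A long step increases it on many blocks at once, and these increases take a long time to undo.

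**Lemma 4.** *Let $m\ge4$ and $Z\sim N(0,\Sigma)$ in $\mathbb R^m$, with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge m-1$. For all $v\in\mathbb R^m$, $c\in\mathbb R$ and $\delta\ge0$,*
$$\mathbb E\log\big(\|v+cZ\|^2+\delta\big)\ge\log\big(\|v\|^2+\delta+(m-3)c^2\big).$$

*Proof.* By monotone convergence we may assume $\delta>0$. For $0\le s\le c^2$, put $v_s=v+\sqrt sZ$ and $Y_s=\|v_s\|^2+\delta+(m-3)(c^2-s)$. The heat equation gives
$$\frac d{ds}\mathbb E\log Y_s=\mathbb E\,\frac{\operatorname{tr}\Sigma-2v_s^\top\Sigma v_s/Y_s-(m-3)}{Y_s}\ge0 .$$
Compare $s=c^2$ with $s=0$. ∎

The absolute difference of the two logarithms has expectation bounded uniformly in $v,c,\delta$. The expectations below are therefore well defined in $(-\infty,\infty]$.

**Theorem 2.** *Let the teacher be ideal and let $k,T\ge1$. Suppose both the selected index and the coefficient $c_t$ are arbitrary functions of the past and the $2k$ residuals. With $\kappa=\log(3k)$ and $T'=\kappa^{6a+2}T$,*
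$$(\mathbb E\sqrt{R_T})^2\gtrsim(T')^{-\alpha_2}.$$

*Proof.* We may assume $\mathbb E\sqrt{R_T}\le1/8$. Lemma 1 still applies. Put
$$\gamma_t=|c_t|/\|f_t\|,\qquad\omega_t=2|\zeta_t|(1+\zeta_t^2).$$
Since $\zeta_t$ is one of $k$ standard normal variables, $\mathbb E\omega_t^r\lesssim_r\kappa^{3r/2}$.

*Step 1: one block.* Let $K=4^{a+1}$ and $m\ge K$. Let $B=\{m+1,\dots,2m\}$, $\lambda=m^{-a}$ and $X_t=\|\theta_{t,B}\|^2$. Then
$$(2m)^{-2a}X_t\le R_t,\qquad X_0\asymp m^{2a-b}.\tag{4}$$
In particular $mc_t^2/4\ge m\gamma_t^2\lambda^2X_t/K$. Define
$$\phi_t=(1-\gamma_t\lambda|\zeta_t|)_+^2+m\gamma_t^2\lambda^2/K .$$
Let $\delta,\delta'\ge0$ be determined by the past and the residuals, with $\delta'\ge\delta-mc_t^2/4$. Lemmas 1 and 4, together with $m-3\ge m/2$, give
$$\mathbb E[\log(X_{t+1}+\delta')\mid\text{past, residuals}]\ge\log(\phi_tX_t+\delta).\tag{5}$$

We have $1-\phi_t\le2\gamma_t\lambda|\zeta_t|$. Cauchy–Schwarz applied to $1\le(1-\gamma_t\lambda|\zeta_t|)_++\gamma_t\lambda|\zeta_t|$ gives $\phi_t\ge1/(1+\zeta_t^2)$. So $\log\phi_t\ge-(1-\phi_t)/\phi_t\ge-\lambda\gamma_t\omega_t$. If $\gamma_t\ge\Gamma(m):=\sqrt{3K}\,m^{a-1/2}$, then $\phi_t\ge3$. Combining the two cases,
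$$\log\phi_t\ge\mathbf 1_{\gamma_t\ge\Gamma(m)}-m^{-a}\gamma_t\omega_t\mathbf 1_{\gamma_t<\Gamma(m)} .\tag{6}$$

*Step 2: long steps are rare.* Consider $m=m_0,2m_0,\dots,M$, with $m_0\ge K$ and $M$ to be chosen. Define the finite quantities
$$\Lambda=\mathbb E\sum_t\gamma_t\omega_t\mathbf 1_{\gamma_t<\Gamma(M)},\qquad N(m)=\mathbb E\sum_t\mathbf 1_{\gamma_t\ge\Gamma(m)} .$$
Sum (5) over $t$ with $\delta=\delta'=0$, and use (6). By (4) and $\mathbb E\log R_T\le0$,
$$N(m)\le m^{-a}\Lambda+\mathbb E\log X_T-\log X_0\le m^{-a}\Lambda+C\log m .$$
Pointwise,
$$\gamma\mathbf 1_{\gamma<\Gamma(M)}\le\Gamma(m_0)+\sum_{m<M}\Gamma(2m)\mathbf 1_{\gamma\ge\Gamma(m)},\qquad\omega\mathbf 1_{\gamma\ge\Gamma(m)}\le m^{1/4}\mathbf 1_{\gamma\ge\Gamma(m)}+m^{-a}\omega^{4a+1},$$
where the sum runs over the dyadic values of $m$. It follows that
$$\Lambda\le C_{m_0}T'+C\sum_{m<M}m^{a-1/4}N(m)\le C_{m_0}T'+Cm_0^{-1/4}\Lambda+CM^{a-1/4}\log M .$$
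Fix the constant $m_0$ so that $Cm_0^{-1/4}\le1/2$. Then choose $M$ with $M^a\asymp T'$, with a constant large enough that
$$M^{-a}\Lambda\le1/2 .\tag{7}$$

*Step 3: block $M$ retains its signal and the injected noise.* We have $|\theta_{0,1}|=1$ and $\mathbb Ez_{t,1}^2\le C\kappa$. By Markov's inequality, with probability at least $1/2$ both $|\theta_{T,1}|\le1/2$ and $\sum_tz_{t,1}^2\le4C\kappa T$. On this event, (2) and Cauchy–Schwarz give
$$\sum_tc_t^2\ge v_0:=1/(16C\kappa T).$$

Take $m=M$ and put $\delta_t=\frac M4\big(v_0-\sum_{i<t}c_i^2\big)_+$, so that $\mathbb P(\delta_T>0)\le1/2$. Apply (5) with $\delta=\delta_t$ and $\delta'=\delta_{t+1}$. Since $\log(\phi X+\delta)\ge\log(X+\delta)+\min\{\log\phi,0\}$, (6) and (7) give
$$\mathbb E\log(X_T+\delta_T)\ge\log(X_0+\delta_0)-\tfrac12 .$$
By Jensen's inequality, $\mathbb E\sqrt{X_T}+\frac12\sqrt{\delta_0}\ge e^{-1/4}\sqrt{X_0+\delta_0}$. Hence $\mathbb E\sqrt{X_T}\ge\frac14\sqrt{X_0+\delta_0}$. Now (4) yields
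$$(\mathbb E\sqrt{R_T})^2\gtrsim M^{-b}+\frac{M^{1-2a}}{\kappa T}\gtrsim(T')^{-b/a}+(T')^{-(3-1/a)} .\qquad∎$$

**Corollary 1.** *With the ideal teacher, no two-loss rule has exponent above $\alpha_2$, even with $k=T^{O(1)}$. Neither does SGD on noiseless labels, under any schedule.*

The second statement is the case $k=1$, $c_t=\eta_t(\Upsilon_t-\Psi_t)$. Thus selection by reducible loss matches the best exponent of distillation by SGD.

#### The exponent is unchanged when one loss is used

We now show that Theorem 1 needs both losses.

**Theorem 3.** *Fix $k$ and let the teacher be ideal. Every one-loss rule, under every schedule, has $(\mathbb E\sqrt{R_T})^2\gtrsim_kT^{-\alpha_1}$. Without selection, a stable schedule attains $\mathbb ER_T=\tilde O(T^{-\alpha_1})$.*

*Proof.* Theorem 2 gives the bound $T^{-b/a}$, so it remains to prove $T^{-b/(b+1)}$.

If the rule sees only $\Psi$, the selected $z$ is standard Gaussian and independent of its noise, so $g_t=f_t$. If it sees only $\Upsilon$, we use $\mathbb E_t[z\mid\Upsilon]=\Upsilon f_t/(1+R_t)$ and $\mathbb E_t\Upsilon_t^2\le k(1+R_t)$. In both cases $g_t$ is $f_t$ times a number in $[0,k]$.

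Take $B$ and $\lambda$ as in Step 1, and let $n_t=\mathbb E\|\theta_{t,B}\|$. The component of $\theta_{t+1,B}$ along $\theta_{t,B}$ has expectation at least $(1-k\eta_t\lambda)n_t$. On an $(m-2)$-dimensional subspace orthogonal to $\theta_{t,B}$ and $f_{t,B}$, its projection has length $|c_t|\chi_{m-2}$, with independent factors. Moreover $\mathbb E|c_t|\gtrsim_k\eta_t$ and $(\mathbb E\chi_{m-2})^2\ge m-3$. Convexity of the Euclidean norm gives, for some $\epsilon_k>0$,
$$n_{t+1}^2\ge(1-k\eta_t\lambda)_+^2n_t^2+\epsilon_k\eta_t^2m .$$
Minimizing over $\eta_t$ shows that $n_t^2\ge Y\ge0$ implies $n_{t+1}^2\ge Y-k^2\lambda^2Y^2/(\epsilon_km)$. By induction,
$$n_t^2\ge Y_0\Big(1-\frac t{2T}\Big),\qquad Y_0=\min\Big\{n_0^2,\ \frac{\epsilon_km}{2k^2\lambda^2T}\Big\}.$$
By (4), $(\mathbb E\sqrt{R_T})^2\gtrsim_k\min\{m^{-b},m/T\}$. Take $m\asymp T^{1/(b+1)}$.

The upper bound is known (cf. Wu et al., 2022), and we recall the argument. Without selection,
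$$\mathbb Ef_{t+1,j}^2\le(1-2\eta_t\lambda_j)\mathbb Ef_{t,j}^2+3\eta_t^2\lambda_j^2(1+\mathbb ER_t).$$
Stability and induction give $\mathbb ER_t\le2R_0+1$. Use $L=\lceil\log_2T\rceil$ stages of $n=\lfloor T/L\rfloor$ steps, with step sizes $\eta,\eta/2,\dots$, and zero afterwards. The last stage contributes noise $O(1/T)$. An earlier stage $\ell$ contributes $O(s^2e^{-s}/n)$ to coordinate $j$, where $s=n\eta2^{-\ell}\lambda_j$. Summing gives
$$\mathbb ER_T\lesssim(n\eta)^{-b/a}+(n\eta)^{1/a}/n\qquad(n\eta\ge1).$$
Take $n\eta=\eta_*n^{\min\{1,a/(b+1)\}}$. ∎

**Discussion.** With one loss, the drift $g_t$ shrinks with the error while the gradient noise stays of constant size. With both losses the drift stays of constant size too. This is the same ratio of drift to noise as in noiseless SGD. The cap $3-1/a$ arises because learning the first coordinate forces $\sum_tc_t^2\gtrsim1/T$. That noise remains in the coordinates beyond $T^{1/a}$, where a two-loss rule cannot remove it.

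## 3 Selection beyond loss values

A teacher who sees the features can choose which direction of the example to control. Section 3.1 describes a method that does so, and Section 3.2 shows that it is optimal.

### 3.1 Method

Let
$$b'=\min\{b,2a\},\qquad J=\big\lfloor(T/\log^6T)^{1/\max\{1,\,a-b/2\}}\big\rfloor .$$
Thus $J^{-b'}\ge T^{-\alpha_3}$ and $J^{-b'}=\tilde O(T^{-\alpha_3})$.

#### Choosing between two examples

Select the first candidate if
$$\Upsilon\sum_{j\le J}\frac{x_j(\tilde w_j-w_{t,j})}{\lambda_j}>0,$$
and otherwise select the second. Without the weights $1/\lambda_j$ and the truncation, this is the "usefulness" score of Liu et al. (2017). The student still performs the plain update (1).

#### Scheduling the step size

Set
$$q=\frac{(a+1)\log T}T,\qquad D_t=e^{-qt}J^{a-b'/2}\log T,\qquad\eta_t=2\pi qD_t .$$
Then $\eta_0\lesssim\log^{-4}T$, so the schedule is stable. Also $qJ\lesssim\log^{-5}T$ and $D_T\le T^{-a}$.

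### 3.2 Analysis

#### Selection acts as a preconditioner

The method makes the first $J$ coordinates contract at a common rate, whatever their eigenvalues. Let $N_t^2=\sum_{j\le J}u_{t,j}^2/\lambda_j^2$. Let $v$ have coordinates $u_{t,j}/(\lambda_jN_t)$ for $j\le J$ and zero elsewhere, with $v=0$ if $N_t=0$.

**Lemma 5.** *For this method, $g_t=u_t+d+\mu v$ with $\mu\ge1/\pi$.*

*Proof.* If $v=0$, the second candidate is selected and $g_t=f_t$. Otherwise $V=\langle v,z\rangle$ is standard normal, and the first candidate is selected when $\Upsilon V>0$. As a function of $z$, $\Upsilon\mathbf 1_{\Upsilon V>0}$ has gradient $f_t\mathbf 1_{\Upsilon V>0}$ off the hyperplane $V=0$, and jumps by $|\Upsilon|$ across it. Gaussian integration by parts gives
$$\mathbb E_t[\Upsilon z\mathbf 1_{\Upsilon V>0}]=\mathbb P_t(\Upsilon V>0)\,f_t+\frac{\mathbb E_t[\,|\Upsilon|\mid V=0]}{\sqrt{2\pi}}\,v .$$
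The second candidate adds $\mathbb P_t(\Upsilon V\le0)f_t$. Given $V=0$, $\Upsilon$ is a centered Gaussian with variance at least one. ∎

**Theorem 4.** *If $R(\tilde w)\le T^{-\alpha_3}$, the method attains $\mathbb ER_T=\tilde O(T^{-\alpha_3})$.*

*Proof.* Let $A=3(2R_0+1)$, and let $\tau$ be the first $t$ with $\|u_t\|^2>A$ or $N_t>D_t$. We apply Lemma 3(i) twice.

For every $j$ we have $u_{t,j}v_j\ge0$, and hence $-2u_{t,j}g_{t,j}\le-u_{t,j}^2+d_j^2$. Iterating with $\rho=\eta_t\lambda_j$ gives
$$M_j(t)\le u_{0,j}^2+d_j^2+Cp^3\min\Big\{\eta_0\lambda_j,\ \lambda_j^2\sum_i\eta_i^2\Big\}.\tag{8}$$
Since $p^3\eta_0\to0$ and $\|d\|\to0$, we get $\sum_jM_j(t)\le A/3$.

For $j\le J$ and $t<\tau$, we have $2\eta_t\mu\lambda_ju_{t,j}v_j\ge4qu_{t,j}^2$. Therefore
$$-2\eta_t\lambda_ju_{t,j}g_{t,j}\le-4qu_{t,j}^2+2\eta_t\lambda_j|u_{t,j}d_j|\le-3qu_{t,j}^2+\eta_t^2\lambda_j^2d_j^2/q .$$
So $Q_t=\sum_{j\le J}M_j(t)/\lambda_j^2$ satisfies
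$$Q_{t+1}\le(1-3q)Q_t+4\pi^2qD_t^2\big(\|d\|^2+Cp^3qJ\big)\le(1-3q)Q_t+qD_t^2/3 .$$
Initially
$$Q_0\le2\sum_{j\le J}j^{2a-1-b}+2J^{2a}\|d\|^2\lesssim J^{2a-b'}\log T,$$
so $Q_0\le D_0^2/3$. Since $1-2q\le e^{-2q}$, induction gives $Q_t\le D_t^2/3$.

By Lemma 3(ii) and (iii), the event $\tau\le T$ is negligible. On its complement, $\sum_{j\le J}u_{T,j}^2\le D_T^2\le T^{-2a}$. For the remaining coordinates, (8) and $\sum_i\eta_i^2\lesssim qD_0^2$ give
$$\sum_{j>J}M_j(T)\lesssim J^{-b}+\|d\|^2+p^3J^{1-2a}qD_0^2\lesssim J^{-b'} .$$
The theorem follows from $R_T\le2\|u_T\|^2+2\|d\|^2$. ∎

#### No selection rule does better

Two things limit an unrestricted rule. The student stays in the span of the selected examples, and stable steps can move it only so far.

**Theorem 5.** *For every unrestricted rule and arbitrary coefficients $c_t$,*
$$(\mathbb E\sqrt{R_T})^2\gtrsim(T\log3k)^{-b'} .$$
*For fixed $k$ and a stable schedule, $(\mathbb E\sqrt{R_T})^2\gtrsim_kT^{-\alpha_3}$.*

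*Proof.* Let $B=\{1,\dots,m\}$. Then
$$R_T\ge m^{-2a}\|\theta_{T,B}\|^2,\qquad\|\theta_{0,B}\|^2\gtrsim m^{2a-b'} .\tag{9}$$
Fix one of the $k^T$ possible index sequences. The corresponding vectors $z_{t,B}$ span a uniformly random $T$-dimensional subspace. The probability that it captures more than half of $\|\theta_{0,B}\|^2$ is
$$\mathbb P(\chi_T^2>\chi_{m-T}^2)\le\mathbb Ee^{(\chi^2_T-\chi^2_{m-T})/4}=2^{T/2}(2/3)^{(m-T)/2},$$
where the two chi-squared variables are independent. Take $m=\lceil CT\log3k\rceil$. A union bound shows that $\|\theta_{T,B}\|^2\ge\frac12\|\theta_{0,B}\|^2$ with probability at least $1/2$. By (9), the first claim follows.

The second claim needs a further argument only when $a-b/2>1$. From (1) and $\langle w_t,x_t\rangle=y_t-\Upsilon_t$,
$$\|w_{t+1}\|^2\le\|w_t\|^2+\eta_ty_t^2-\eta_t\Upsilon_t^2+\eta_t^2\Upsilon_t^2\|x_t\|^2 .$$
Under any selection, $\mathbb Ey_t^2\le k(1+R_0)$ and
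$$\mathbb E_t\Upsilon_t^2\ge(1+R_t)\,\mathbb E\min_{i\le k}z_i^2,\qquad\mathbb E_t[\Upsilon_t^2\|x_t\|^2]\le3k(1+R_t)\operatorname{tr}H .$$
By stability, the last term has expectation at most $\frac12\eta_t\mathbb E\Upsilon_t^2$. Summing over $t$ gives $\sum_t\mathbb Ec_t^2\lesssim_kT$.

Let $v$ now be the unit vector along $\theta_{0,B}$. Since $\mathbb E\langle z_t,v\rangle^2\le k$, Cauchy–Schwarz gives
$$\mathbb E\|\theta_{T,B}\|\ge\|\theta_{0,B}\|-\mathbb E\Big|\sum_tc_t\langle z_t,v\rangle\Big|\ge\|\theta_{0,B}\|-C_kT .$$
Choose $m\asymp_kT^{1/(a-b/2)}$ so that $\|\theta_{0,B}\|\ge2C_kT$, and apply (9). ∎

**Corollary 2 (No pre-trained teacher).** *Fix $k\ge2$. Suppose the rule knows $a$ and $b$ but not the signs of $\bar w$. With stable schedules, its optimal exponent in the worst case over the signs is $b/\max\{b+1,\ a-b/2\}$. This exceeds $\alpha_1$ exactly when $a>b+1$.*

*Proof.* The stated exponent equals $\min\{\alpha_3,\ b/(b+1)\}$.

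For the lower bound, flipping sign $j$ changes the law of all the data by Kullback–Leibler divergence $2kTj^{-1-b}$. Assouad's lemma, applied to the coordinates $j\asymp(kT)^{1/(b+1)}$, gives risk $\gtrsim_kT^{-b/(b+1)}$. Combine this with Theorem 5.

For the upper bound, set $\eta_t=0$ in the first $\lfloor T/2\rfloor$ rounds. Use them to estimate $\sqrt{\lambda_j}\bar w_j=\mathbb E[yz_j]$ by sample means for $j\le T^{1/(b+1)}$, and set the other coordinates to zero. By Bernstein's inequality, this teacher has $R(\tilde w)\le T^{-b/(b+1)}\log^2T$ outside an event of probability $T^{-4a-7}$. Apply Theorem 4 with the largest horizon $T_1\le T/2$ for which $T_1^{-\alpha_3}$ is at least this bound. Lemma 3(iii) handles the exceptional event. ∎

## 4 Summary and Discussion

We determined how far selection at a fixed ratio can move the scaling exponent of SGD in power-law Gaussian regression. Neither difficulty nor current loss helps alone. Their difference removes the effect of label noise on the exponent, and no other use of the two losses does better. A teacher who sees the features can precondition the student through selection. Since $\alpha_3>\alpha_2$ for all $a>1$ and $b>0$, choosing one of two noisy examples is then strictly more effective than giving SGD the noiseless labels.

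The upper and lower bounds match up to logarithmic factors, and they rely on Gaussian data and a linear student. Theorems 2 and 3 concern the ideal teacher, and do not cover a reference model deliberately distorted to carry other information. Theorems 1 and 4 require a teacher at least as accurate as the student's goal, so they save student updates rather than total data. Corollary 2 needs no such teacher, although its selector performs its own estimation.
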